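# Spectral Detection in the Censored Block Model: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the censored block model, hidden binary variables are observed through noisy products along the edges of a sparse random graph. Saade, Krzakala, Lelarge and Zdeborová showed that the leading eigenvector of the non-backtracking operator B detects these variables down to the information-theoretic threshold. We give a short, complete proof of their theorem, for both the eigenvalues and the eigenvector. It rests on one second moment estimate for the coefficients of $\det(I-zB)$ and of a rank-one modification of this determinant. It also identifies the limiting overlap.

### A. Introduction

Let $G$ be an Erdős–Rényi graph $\mathcal G(n,\alpha/n)$ with $\alpha$ fixed, whose vertices carry independent uniform variables $\sigma_i=\pm1$. On each edge we observe
$$J_{ij}=\sigma_i\sigma_j s_{ij}.$$
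The signs $s_{ij}$ are independent of each other and of $\sigma$, and equal $-1$ with probability $\epsilon\in[0,1/2]$. An assignment $\hat\sigma\in\{\pm1\}^n$ is *positively correlated* with $\sigma$ if its *overlap* $|n^{-1}\sum_i\hat\sigma_i\sigma_i|$ stays bounded away from zero. No estimator achieves this when $\alpha$ is below
$$\alpha_{\rm detect}=(1-2\epsilon)^{-2},$$
see [2]. The main theorem of Saade, Krzakala, Lelarge and Zdeborová [1] states that a spectral algorithm achieves it above this value. Our purpose is to prove that theorem by elementary means.

### B. Motivation and related work

The argument in [1] is a sketch, which adapts the work of Bordenave, Lelarge and Massoulié [3]. Stephan and Massoulié [4] carried out that approach in full for general weighted graphs. It requires:

- a coupling of neighborhoods of logarithmic radius with trees;
- concentration estimates for approximate eigenvectors;
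- a decomposition of powers of B on tangle-free graphs, with a high-trace estimate for each part;
- a perturbation theorem for non-normal matrices.

To our knowledge, all previous proofs follow this route. Ours needs none of these steps. We count only walks of fixed length, and examine only neighborhoods of fixed radius.

The idea of locating eigenvalues through the convergence of $\det(I-zA)$ is due to Bordenave, Chafaï and García-Zelada [5]. Coste [6] applied it to sparse *directed* graphs, whose entries are independent, and Section II-C follows his scheme. He noted that tightness was not known for non-backtracking determinants (of regular graphs), and that the method gave no information on eigenvectors. Mohanty and Rajaraman [7] bounded the second moment of the non-backtracking determinant of a centered matrix, using a vertex-by-vertex factorization that we also use. They obtain the spectral radius up to a constant factor, with constant probability.

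We add three things. The first is a second moment bound that has the sharp exponential rate in degrees $o(n)$ and needs no centering. The second is the observation that a crude estimate disposes of all higher degrees. The third is a companion determinant that controls the eigenvector.

### C. Outline and main results

Section I recalls the algorithm and two classical facts on random graphs. Section II states the theorem, proves that the two determinants are bounded in probability, and deduces the eigenvalues. Section III deduces the overlap. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

## I. Spectral algorithm

### A. The non-backtracking operator

Let $m$ be the number of edges. The non-backtracking operator is indexed by the $2m$ oriented edges:
$$B_{i\to j,\,k\to l}=J_{kl}\,\mathbf 1(j=k)\,\mathbf 1(i\ne l).$$
Its eigenvalues are ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. When $\lambda_1$ is real, one takes a real $v\neq0$ with $Bv=\lambda_1v$ and sets
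$$\hat\sigma_i=\operatorname{sign}\Big(\sum_{j\in\partial i}v_{j\to i}\Big).\tag{1}$$
Here $\partial i$ is the set of neighbors of $i$, and $d_i=|\partial i|$. Ties are broken by $\operatorname{sign}(0)=1$. We write $\operatorname{sgn}$ for the sign function that vanishes at $0$.

### B. Two facts on sparse random graphs

Put $\theta=1-2\epsilon$ and $\mu=\alpha\theta$, so that $\alpha>\alpha_{\rm detect}$ means $\mu>\sqrt\alpha$.

**(F1)** The numbers of cycles of lengths $\ell=3,4,\dots$ in $G$ converge jointly in law to independent Poisson variables of means $\alpha^\ell/(2\ell)$. For fixed $k$, w.h.p. no subgraph with at most $k$ edges has more edges than vertices [8, Ch. 4].

Short cycles are thus disjoint w.h.p. Let $N_\ell^\pm$ count the $\ell$-cycles along which the product of the $s_{ij}$ is $\pm1$. By thinning, these counts converge to independent Poisson variables $\Pi_\ell^\pm$ of means $(\alpha^\ell\pm\mu^\ell)/(4\ell)$.

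**(F2)** Let $\mathcal T$ be a Galton–Watson tree with offspring law $\mathrm{Poi}(\alpha)$ and independent edge signs of mean $\theta$. Fix $k$ and a bounded function of the signed rooted ball of radius $k$. Its average over the vertices of $(G,s)$ converges in probability to its expectation on $\mathcal T$.

Without signs, this is local convergence in probability [9, Ch. 2]. The signed version follows by Chebyshev's inequality, because two uniform vertices have disjoint balls w.h.p.

## II. Spectral properties of the non-backtracking operator

**Theorem 1.** *Let $\alpha\ge1$. The following hold w.h.p.*

*(i) If $\alpha\le\alpha_{\rm detect}$, then $|\lambda_1|\le\sqrt\alpha+o(1)$.*

*(ii) If $\alpha>\alpha_{\rm detect}$, then $\lambda_1$ is real and simple, $\lambda_1=\alpha(1-2\epsilon)+o(1)>\sqrt\alpha$, and $|\lambda_2|\le\sqrt\alpha+o(1)$. The assignment (1) has overlap $\gamma+o(1)$, where $\gamma=\gamma(\alpha,\epsilon)>0$ is given in Lemma 3.*

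The condition $\alpha\ge1$ is automatic in (ii). It is left implicit in [1], but (i) needs it. For $\alpha<1$, w.h.p. every component has at most one cycle, so the spectral radius is $0$ if $G$ is a forest and $1$ otherwise. By (F1), the second case has probability bounded away from zero. The correct bound in that range is therefore $1$.

As in [1], conjugating $B$ by the diagonal matrix with entry $\sigma_j$ at $i\to j$ replaces $J$ by $s$. **From now on, $B$ denotes the operator with weights $s$.**

Let $\chi$ be the all-ones vector, and let $u_i$ be the vector with entries $(u_i)_{k\to l}=s_{kl}\mathbf 1(k=i)$. Set
$$Z_0(i)=1,\qquad Z_k(i)=u_i^{\top}B^{k-1}\chi\quad(k\ge1).$$
This is the signed count of non-backtracking walks of length $k$ from $i$. For an independent uniform vertex $o$, define
$$p(z)=\det(I-zB)=\sum_j(-z)^jp_j,\qquad q(z)=\det\big(I-z(B-\chi u_o^\top)\big)=\sum_j(-z)^jq_j .$$
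The matrix determinant lemma gives, for $z$ near $0$,
$$\frac{q(z)}{p(z)}=1+z\,u_o^\top(I-zB)^{-1}\chi=\sum_{k\ge0}Z_k(o)z^k.\tag{2}$$

The whole theorem will follow from the next statement.

**Proposition 1.** *If $\alpha\geq1$ and $r<\alpha^{-1/2}$, then $\max_{|z|\le r}(|p(z)|+|q(z)|)$ is bounded in probability.*

### A. Coefficients of low degree

**Lemma 1.** *Let $\beta\ge1$. There is $C=C(\beta)$ such that, for large $n$, all $m\le\beta n/2$ and all $j\ge0$,*
$$\mathbf E\big[p_j^2+q_j^2\mid G\text{ has }m\text{ edges}\big]\le C(j+1)^C\,\beta^j\,e^{Cj^{3/2}/\sqrt n}.$$

*Proof.* The constant $C$ may change from line to line.

We first make the endpoints of the edges independent. Take $m$ pairs $\{e,\bar e\}$ of opposite oriented edges, with independent signs $s_e=s_{\bar e}$. Give the $2m$ oriented edges independent uniform labels $x_e\in\{1,\dots,n\}$, and let $e$ go from $x_{\bar e}$ to $x_e$. The resulting multigraph is simple with probability
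$$\prod_{i=0}^{m-1}\Big(1-\frac1n-\frac{2i}{n^2}\Big)\ge \frac1C,$$
and it is then uniform among graphs with $m$ edges. It suffices to prove the bound in this model, with $B$ and $u_o$ extended as follows.

Add three indices $*,\omega,\omega'$ with independent uniform labels, and put $o=x_*$. For any two indices $a,b$, let
$$M_{ab}=\mathbf 1(x_a=x_b,\ a\ne b).$$
Set $B_{ef}=M_{e\bar f}\,s_f$ and $(u_o)_f=M_{*\bar f}\,s_f$. On simple graphs this agrees with the earlier definitions.

Write $M[R,K]$ for the submatrix with rows $R$ and columns $K$. For a set $S$ of oriented edges, let $s_S=\prod_{e\in S}s_e$, and list $\bar S=\{\bar e:e\in S\}$ in the same order as $S$. Expansion in principal minors gives
$$p_j=\sum_{|S|=j}s_S\det M[S,\bar S],\qquad q_j=n\sum_{|S|=j}s_S\,\mathbf E_{x_\omega}\det M[S\cup\{*\},\bar S\cup\{\omega\}],$$
with $*$ and $\omega$ listed last. To check the second formula, note that $n\mathbf E_{x_\omega}$ turns the last column into a column of ones. Subtracting the last row from the others leaves the determinant of $(M_{e\bar f}-M_{*\bar f})_{e,f\in S}$.

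The signs are independent of the labels, so
$$\mathbf Ep_j^2\le\sum_{S,S'}|\mathbf E\Delta|,\qquad \mathbf Eq_j^2\le n^2\sum_{S,S'}|\mathbf E\Delta|,\qquad \Delta=\det M[R,K]\,\det M[R',K'].\tag{3}$$
For $p_j$ we take $(R,K,R',K')=(S,\bar S,S',\bar S')$. For $q_j$ we add $*,\omega,*,\omega'$ to these four sets, respectively.

Call an index *active* if it lies in at least one of the four sets. Its *type* $\tau$ records which of them contain it, so there are 15 types. Let $\bar\tau$ be the type obtained from $\tau$ by exchanging $R$ with $K$ and $R'$ with $K'$. If $e$ has type $\tau$, then $\bar e$ has type $\bar\tau$.

Let $\ell$ be the number of unoriented edges used by $S\cup S'$. The number of active indices is $N=2\ell$ for $p_j$, and $N=2\ell+3$ for $q_j$.

*Step 1: only terms with $\ell\le j+1$ contribute.* Suppose that two indices lie in $R$ and in none of the other three sets. Exchanging their labels swaps two rows of $M[R,K]$ and leaves $M[R',K']$ unchanged. Hence $\mathbf E\Delta=0$. The same holds for $R'$.

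An edge that is counted only once in $|S|+|S'|=2j$ provides an index lying only in $R$ or only in $R'$. A nonzero term therefore has at most two such edges, and $2j\ge2\ell-2$.

*Step 2: a bound on each term.* Let $k_\tau$ be the number of indices of type $\tau$. We claim that
$$\mathbf E|\Delta|\le C(N+1)^C\,e^{CN^{3/2}/\sqrt n}\;n^{-\lceil N/2\rceil}\prod_\tau\sqrt{k_\tau!}\,.\tag{4}$$

Given the labels, $M$ has one diagonal block for each vertex. Hence $|\Delta|=\prod_{i=1}^n w_i$, where
$$w_i=\big|\det M[R_i,K_i]\,\det M[R_i',K_i']\big|$$
and the subscript selects the indices with label $i$. An empty determinant counts as $1$, and a non-square one as $0$. Suppose that $d$ active indices have label $i$.

- If $d=0$, then $w_i=1$. If $d=1$, then $w_i=0$, since $M$ has zero diagonal.
- If $d=2$, call the indices $a,b$. A nonzero minor has row and column sets $(\emptyset,\emptyset)$, $(\{a\},\{b\})$, $(\{b\},\{a\})$ or $(\{a,b\},\{a,b\})$. So $w_i=1$ if the two types are of the form $\tau,\bar\tau$, and $w_i=0$ otherwise.
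- If $d\ge3$, then $w_i\le(d+1)^2\le4^d$. Indeed, each row is the all-ones row minus either a unit vector or zero. When we expand by multilinearity, the terms with two all-ones rows vanish. At most $d+1$ terms remain, each in $\{0,\pm1\}$.

Introduce one variable $t_\tau$ for each type, and put
$$Q=\frac12\sum_\tau t_\tau t_{\bar\tau},\qquad \Gamma=\sum_{d\ge3}\frac{(4\sum_\tau t_\tau)^d}{d!}.$$
There are $\prod_\tau k_\tau!/\prod_{i,\tau}d_{i\tau}!$ labelings that give label $i$ to exactly $d_{i\tau}$ indices of type $\tau$, for all $i$ and $\tau$. Therefore
$$\mathbf E|\Delta|\le n^{-N}\Big(\prod_\tau k_\tau!\Big)[t^k](1+Q+\Gamma)^n\le n^{-N}\Big(\prod_\tau k_\tau!\Big)[t^k]\,e^{nQ}e^{n\Gamma},$$
where $[t^k]$ extracts the coefficient of $t^k=\prod_\tau t_\tau^{k_\tau}$.

All coefficients are nonnegative, so this one is at most the value of the series divided by $t^k$. We evaluate at $t_\tau=\sqrt{k_\tau/n}$, with $0^0=1$. There, $nQ\le\frac n2\sum_\tau t_\tau^2=N/2$. Also $\sum_\tau t_\tau\le\sqrt{15N/n}\le C$, so $n\Gamma\le\Lambda:=CN^{3/2}/\sqrt n$. We obtain
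$$\mathbf E|\Delta|\le e^{\Lambda}\,n^{-N/2}\prod_\tau k_\tau!\,(e/k_\tau)^{k_\tau/2}.$$

If $N$ is odd, we may replace $e^{n\Gamma}$ by $e^{n\Gamma}-1$, because $e^{nQ}$ has only terms of even degree. This replaces $e^\Lambda$ by $e^\Lambda-1\le\Lambda e^\Lambda$, and gains the missing factor $n^{-1/2}$. Now (4) follows from $k!\le e(k+1)(k/e)^k$.

*Step 3: the number of terms.* Let $\kappa_\tau$ be the number of oriented edges of type $\tau$, so that $\sum_\tau\kappa_\tau=2\ell$. The types of the oriented edges determine $(S,S')$.

For a pair $\tau\ne\bar\tau$, we have $\kappa_\tau=\kappa_{\bar\tau}$, and the edges of these two types can be chosen in at most $(2m)^{\kappa_\tau}/\kappa_\tau!$ ways. For $\tau=\bar\tau$, the number $\kappa_\tau$ is even, and the number of choices is at most
$$\frac{m^{\kappa_\tau/2}}{(\kappa_\tau/2)!}\le\frac{(2m)^{\kappa_\tau/2}}{\sqrt{\kappa_\tau!}}.$$
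So at most $(2m)^\ell/\prod_\tau\sqrt{\kappa_\tau!}$ pairs $(S,S')$ share a given vector $\kappa$.

Multiply this count by (4). There are at most three extra indices, so $\prod_\tau k_\tau!/\kappa_\tau!\le(N+1)^3$. For $p_j$ we have $\lceil N/2\rceil=\ell$. For $q_j$ we have $\lceil N/2\rceil=\ell+2$, which absorbs the factor $n^2$ in (3). In both cases, each $\kappa$ contributes at most
$$C(N+1)^C\,e^{CN^{3/2}/\sqrt n}\,(2m/n)^\ell.$$
By Step 1 we may assume $\ell\le j+1$. Then $N\le2j+5$ and $(2m/n)^\ell\le\beta^{j+1}$, and there are at most $(2j+3)^{15}$ vectors $\kappa$. ∎

### B. Coefficients of high degree

Lemma 1 loses its sharpness when $j$ is of order $n$. In that range a very rough estimate suffices. We use the classical bound for regularized determinants [10, Ch. 9], whose derivation we include.

**Lemma 2.** *Let $\alpha\geq 1$, $r<\alpha^{-1/2}$ and $\delta>0$. Then $\max_{|z|\le r}(|p(z)|+|q(z)|)\le e^{\delta n}$ w.h.p.*

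*Proof.* Fix $k\ge1$. For every $w\in\mathbb C$,
$$\log|1-w|+\operatorname{Re}\sum_{j=1}^{2k-1}\frac{w^j}j\le2k|w|^{2k}.$$
For $|w|\ge1$, each of the $2k$ terms on the left is at most $|w|^{2k}$. For $|w|\le1$, use the inequality $|1-(1-w)\exp(\sum_{j<2k}w^j/j)|\le|w|^{2k}$ for Weierstrass factors [11, Lemma 15.8].

Sum over $w=z\lambda$, where $\lambda$ runs through the eigenvalues of a matrix $A$. Schur's inequality gives $\sum|\lambda|^{2k}\le\|A^k\|_F^2$ for the Frobenius norm. So, for $|z|\le r<1$,
$$\log|\det(I-zA)|\le\Phi(A):=\sum_{j=1}^{2k-1}|\operatorname{tr}A^j|+2k\,r^{2k}\|A^k\|_F^2.\tag{5}$$

We now bound $\mathbf E\Phi(B)$. A fixed graph with at least as many edges as vertices has $O(1)$ expected copies in $G$. Each walk counted by $\operatorname{tr}B^j$ traces such a graph, so $\mathbf E|\operatorname{tr}B^j|=O(1)$.

Next, $\|B^k\|_F^2$ is at most the number of pairs of non-backtracking walks with $k+1$ edges that share their first and last oriented edges. If their union is a tree, the two walks are the same self-avoiding path. Otherwise the union has at least as many edges as vertices. Thus $\mathbf E\|B^k\|_F^2\le n\alpha^{k+1}+O(1)$, and
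$$\mathbf E\Phi(B)\le2k\alpha(\alpha r^2)^k\,n+O(1).$$

To treat $q$, take $A=B-e^{-\sqrt n}\chi u_o^\top$. The matrices have bounded entries and dimension at most $n^2$, and $k$ is fixed, so $\Phi(A)=\Phi(B)+o(1)$ deterministically. A determinant is affine along a rank-one direction, so
$$\det(I-zA)=p(z)+e^{-\sqrt n}\big(q(z)-p(z)\big).$$
Applying (5) to $A$ and to $B$ gives $|p|+|q|\le\exp(\Phi(B)+\sqrt n+O(1))$ on $|z|\le r$.

By Markov's inequality, the probability that this exceeds $e^{\delta n}$ has upper limit at most $2k\alpha(\alpha r^2)^k/\delta$. Let $k\to\infty$. ∎

*Proof of Proposition 1.* Choose $\beta>\alpha$ with $\beta r^2<1$. With $C$ as in Lemma 1, choose $c>0$ with $\beta r^2e^{C\sqrt c}<1$. The event $2m\le\beta n$ holds w.h.p. Conditionally on it, Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbf E\sum_{j\le cn}(|p_j|+|q_j|)r^j\le\sum_{j\ge0}\Big(2C(j+1)^C\big(\beta r^2e^{C\sqrt c}\big)^j\Big)^{1/2}<\infty.$$

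For the other terms, take $r<\rho<\alpha^{-1/2}$ and $0<\delta<c\log(\rho/r)$. Lemma 2 and Cauchy's estimate on $|z|=\rho$ give, w.h.p.,
$$\sum_{j>cn}(|p_j|+|q_j|)r^j\le2e^{\delta n}\sum_{j>cn}(r/\rho)^j=o(1).\qquad∎$$

### C. The eigenvalues

Fix $k$. By (F1), w.h.p. every walk counted by $\operatorname{tr}B^k$ winds around a single cycle. The traces therefore converge jointly in law to
$$T_k=\sum_{\ell\mid k,\ \ell\ge3}2\ell\,\big(\Pi_\ell^++(-1)^{k/\ell}\Pi_\ell^-\big).$$
For $k\ge3$, the term $\ell=k$ has mean $\mu^k$ and variance $2k\alpha^k$. Each other term has expected modulus at most $\alpha^\ell\le\alpha^{k/2}$. Hence $\mathbf E|T_k-\mu^k|\le2k\alpha^{k/2}$. It follows that
$$p_\infty(z)=(1-\mu z)\exp\Big(-\sum_{k\ge1}(T_k-\mu^k)\frac{z^k}k\Big)$$
is almost surely holomorphic on the disk $\mathbb D=\{|z|<\alpha^{-1/2}\}$, and vanishes there only where $1-\mu z$ does.

Near $0$ we have $p(z)=\exp(-\sum_k\operatorname{tr}(B^k)z^k/k)$ and $p_\infty(z)=\exp(-\sum_kT_kz^k/k)$. So the Taylor coefficients of $p$ converge jointly in law to those of $p_\infty$. By Proposition 1 and Montel's theorem, the laws of $p$ are tight for locally uniform convergence on $\mathbb D$. Thus $p\to p_\infty$ in law.

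The zeros of $p$ are the inverses of the nonzero eigenvalues of $B$. We apply Skorokhod's representation and Hurwitz's theorem.

If $\mu\le\sqrt\alpha$, then for each $r<\alpha^{-1/2}$, w.h.p. $p$ has no zero in $|z|\le r$. This proves (i).

If $\mu>\sqrt\alpha$, then for each $r\in(1/\mu,\alpha^{-1/2})$, w.h.p. $p$ has exactly one zero in $|z|\le r$, counted with multiplicity. This zero tends to $1/\mu$ in probability. It is real because $p$ has real coefficients. This proves the claims on eigenvalues in (ii).

## III. From the determinants to the overlap

Assume now that $\mu>\sqrt\alpha$. Fix $r\in(1/\mu,\alpha^{-1/2})$ and write $\lambda=\lambda_1$. We work on the event that $\lambda>1/r$ and that $1/\lambda$ is the only zero of $p$ in $|z|\le r$, counted with multiplicity. This event holds w.h.p.

### A. The eigenvector is local

Since $\lambda$ is simple and strictly dominant, the limit $v=\lim_k\lambda^{-k}B^k\chi$ exists and satisfies $Bv=\lambda v$. We will see below that $v\ne0$ w.h.p. Put
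$$Y(i)=\lambda^{-1}u_i^\top v=\lim_{k\to\infty}\lambda^{-k}Z_k(i).$$
Summing the eigenvalue equation over the edges that enter $i$ gives
$$\sum_{j\in\partial i}v_{j\to i}=(d_i-1)Y(i).\tag{6}$$

The function $(1-\lambda z)q(z)/p(z)$ has no pole in $|z|\le r$. Let $H$ be its maximum modulus on $|z|=r$. The variable $\min_{|z|=r}|p|$ converges in law to a positive limit, so $H$ is bounded in probability by Proposition 1.

By (2), the $k$-th Taylor coefficient of this function is $Z_k(o)-\lambda Z_{k-1}(o)$ for $k\ge1$. Cauchy's estimate bounds it by $Hr^{-k}$. Dividing by $\lambda^k$ and telescoping, we get
$$\big|Y(o)-\lambda^{-k}Z_k(o)\big|\le\frac{H\,(\lambda r)^{-k}}{\lambda r-1}\qquad\text{for all }k.\tag{7}$$
Since $\lambda r\to\mu r>1$, this reduces the study of $Y(o)$ to a neighborhood of fixed radius.

### B. The sign on the tree

Let $Z_k$ be the signed count of paths from the root of $\mathcal T$ to generation $k$, and let $D$ be the degree of the root. Then $\mu^{-k}Z_k$ is the Kesten–Stigum martingale [12], also used in [1]. We have $\mathbf E(Z_{k+1}-\mu Z_k)^2=\alpha^{k+1}$ and $\mu^2>\alpha$. So the martingale converges almost surely and in $L^2$ to a limit $X$ with $\mathbf EX=1$. Decomposing at the root gives
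$$\mu X=\sum_{i=1}^Ds_iX_i,\tag{8}$$
where the $X_i$ are copies of $X$ and all variables on the right are independent.

A positive mean does not by itself determine the bias of the sign, so we need one more lemma.

**Lemma 3.** *Almost surely, $X\ne0$ if $\mathcal T$ is infinite. Moreover,*
$$\gamma:=\mathbf E\big[\mathbf 1(D\ge2)\operatorname{sgn}X\big]>0.$$

*Proof.* Let $\nu$ be the law of $X$ given that $\mathcal T$ is infinite. Since $X=0$ on finite trees and $\mathbf EX=1$, the law $\nu$ is not concentrated at $0$. Let $U_k=\sum_{i\le k}s_iX_i'$, with independent $X_i'$ of law $\nu$.

By (8), $\nu$ is the law of $U_L/\mu$. Here $L$ is the number of children of the root with an infinite subtree, conditioned to be positive. It is independent of $(U_k)$ and takes every value $k\ge1$ with positive probability.

Suppose that $\nu$ has an atom, and let $x$ be one of largest mass $a>0$. Conditioning on everything but $X_1'$ shows that $\mathbf P(U_k=\mu x)\le a$ for all $k\ge1$. The average of these probabilities over the law of $L$ is $a$, so they all equal $a$.

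However, a random walk whose step is not almost surely zero satisfies $\mathbf P(U_k=y)\to0$ for each $y$. This is clear for a constant step. Otherwise the Kolmogorov–Rogozin inequality gives $\sup_y\mathbf P(U_k=y)=O(k^{-1/2})$ [13, Ch. III]. So $\nu$ has no atom, which proves the first claim.

For the second claim, put
$$\psi_V(t)=\mathbf P(V>t)-\mathbf P(-V>t).$$
The property $\psi_V\ge0$ says that $V$ stochastically dominates $-V$. It is preserved by independent sums, positive scaling and limits in law. Also $\psi_{sV}=\theta\psi_V$ for an independent sign $s$ of mean $\theta$. By induction from $Z_0=1$, the property holds for every $Z_k$, and hence for $X$. Since $\mathbf E\operatorname{sgn}V=\psi_V(0)$, equation (8) gives $\mathbf E[\operatorname{sgn}X\mid D=d]\ge0$ for all $d$.

It remains to prove strict inequality for $d=2$. We have $\int_{\mathbb R}\psi_X=2\mathbf EX=2$. So there is $t$ with $\psi_X(t)>0$ such that neither $t$ nor $-t$ is an atom of $X$. For such $t$, $\psi_X(-t)=\psi_X(t)$.

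Take two independent pairs $(V_1',V_1)$ and $(V_2',V_2)$ with $V_i'\le V_i$, where $V_i$ has the law of $sX$ and $V_i'$ that of $-sX$. Then
$$\begin{aligned}\mathbf E[\operatorname{sgn}X\mid D=2]&=\mathbf P(V_1'+V_2'\le0<V_1+V_2)\\&\ge\mathbf P(V_1'\le t<V_1)\,\mathbf P(V_2'\le-t<V_2)=\theta^2\psi_X(t)^2>0.\qquad∎\end{aligned}$$

### C. The overlap

Define
$$\xi(i)=\mathbf 1(d_i\ge2)\operatorname{sgn}Y(i),\qquad\xi_k(i)=\mathbf 1(d_i\ge2)\operatorname{sgn}Z_k(i),$$
with $Y=0$ outside the event fixed at the start of this section.

If no non-backtracking walk of length $k$ starts at $o$, then $\xi(o)=\xi_k(o)=0$. Otherwise, for any $\eta>0$, the two can differ only if $|Y(o)-\lambda^{-k}Z_k(o)|>\eta$ or $|\lambda^{-k}Z_k(o)|\le\eta$. We use (7) for the first event. For the second we use (F2), the convergence $\lambda\to\mu$, and the convergence of the martingale. This gives
$$\limsup_{k\to\infty}\,\limsup_{n\to\infty}\mathbf P\big(\xi(o)\ne\xi_k(o)\big)\le\mathbf P\big(\mathcal T\text{ is infinite},\ |X|\le2\eta\big).$$
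By Lemma 3, the right side tends to $0$ with $\eta$. Since $o$ is uniform,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbf E\,\frac1n\sum_i|\xi(i)-\xi_k(i)|=0.$$

By (F2), $n^{-1}\sum_i\xi_k(i)$ converges in probability to $\mathbf E[\mathbf 1(D\ge2)\operatorname{sgn}Z_k]$. This tends to $\gamma$ as $k\to\infty$, because $\operatorname{sgn}Z_k\to\operatorname{sgn}X$ almost surely by Lemma 3. Hence
$$\frac1n\sum_i\xi(i)\to\gamma>0\quad\text{in probability}.$$
In particular, $v\ne0$ w.h.p.

Finally, we undo the conjugation. As $\lambda$ is simple, every real leading eigenvector of the operator with weights $J$ has entries $b\,\sigma_iv_{j\to i}$ for some real $b\ne0$. By (6), the assignment (1) satisfies
$$\frac1n\sum_i\hat\sigma_i\sigma_i=\frac{\operatorname{sgn}b}n\sum_i\xi(i)+\frac1n\sum_{i:\,\xi(i)=0}\sigma_i.$$
The vector $\xi$ depends only on $(G,s)$, which is independent of $\sigma$. The last term therefore has second moment at most $1/n$. The overlap converges in probability to $\gamma$, and Theorem 1 is proved. ∎

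## IV. Conclusion

Both parts of the theorem of [1] follow from the boundedness of two determinants on the disk $|z|<\alpha^{-1/2}$. The zeros of the first locate the eigenvalues, and the ratio of the two describes the eigenvector. The case $\epsilon=0$ recovers the estimates $\lambda_1=\alpha+o(1)$ and $|\lambda_2|\le\sqrt\alpha+o(1)$ of [3] for unweighted Erdős–Rényi graphs with $\alpha>1$. The longer arguments of [3], [4] also give rates of convergence and cover inhomogeneous models, which we have not pursued.
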